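# The Memory Cost of Efficient Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy search in non-Markov processes usually returns a memoryless policy. We show that a polynomial-time learner cannot afford this, even when it only competes with memoryless policies, and we determine how much memory its output needs. Contexts lie in $[0,1]^d$, the dimension $d\ge2$, the horizon $H\ge2$ and the action set are fixed, and the behavior policy is known and bounded away from zero. To come within $\varepsilon$ of the best $L$-Lipschitz memoryless policy in polynomial time, the output needs
$$d(H-1)\log_2 L+(d-1\pm o(1))\log_2(1/\varepsilon)$$
bits of memory in the worst case. The lower bound holds for $L=\lceil\varepsilon^{-\kappa}\rceil$ with any rational $\kappa>0$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It extends to constant $L$ if the Small Set Expansion Hypothesis also holds. The matching upper bound is unconditional and uses a nearly linear-time dynamic program. For constant $L$ and $d\ge3$, its sample size is also optimal up to logarithmic factors.

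## 1 Introduction

Logged decisions are often the only data from which a treatment or recommendation policy can be learned, and the recorded features are rarely Markov. Importance sampling (IS) suits this situation because it needs no model of the process. Liu, Flet-Berliac and Brunskill (2022) study IS-based search over policies that read only the current context, a choice they motivate by interpretability and ease of optimization. They show that the search can overfit by avoiding unfavorable contexts. Their algorithm, POELA, counters this by allowing only actions logged at nearby contexts. They bound the local importance weights of Lipschitz policies from below, and prove that an exact maximizer of their objective over a finite class is consistent.

The natural strengthening would be a polynomial convergence rate, against all Lipschitz policies, for an efficient algorithm. We show that this is unattainable under the complexity assumptions stated below, however the eligible actions, the estimator and the optimizer are chosen. The obstacle is that the output has no memory. Memory cannot be needed to represent a good answer, since the benchmark is itself memoryless. It is needed to find one quickly.

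Our main result measures this cost. For fixed $d,H\ge2$, the number of memory states that a polynomial-time learner needs is
$$L^{d(H-1)}\,\varepsilon^{-(d-1)\pm o(1)}. \tag{1}$$
Theorem 1 gives the lower bound. It assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ when $L$ is a positive power of $1/\varepsilon$, and also the Small Set Expansion Hypothesis when $L$ is constant. Theorem 2 gives the upper bound unconditionally, for a known behavior policy that is bounded away from zero.

The first factor in (1) is the cost of remembering every earlier context at resolution $1/L$. The second is the cost of accuracy. Its exponent does not depend on the horizon, and it is smaller than the exponent $d$ needed to store even one context at resolution $\varepsilon$.

## 2 Offline Policy Optimization

A contextual decision process has contexts $x_h\in[0,1]^d$ and actions $a_h$ from a set of size $A\ge2$, for $h=1,\dots,H$. The laws of contexts and rewards may depend on all earlier contexts and actions. The total return $r$ lies in $[0,1]$, and $v^\pi$ is its mean under a policy $\pi$. The data are $n$ independent trajectories collected by a behavior policy $\mu$.

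**Assumption 1 (Overlap).** Logged actions are drawn from $\mu(\cdot\mid x_h)$, with no confounding. The policy $\mu$ is known, and $\mu(a\mid x)\ge\mu_0>0$.

The benchmark is the class $\Pi_L$ of memoryless policies satisfying the smoothness condition of Liu et al.:
$$|\pi(a\mid x)-\pi(a\mid x')|\le L\|x-x'\|_\infty ,\qquad L\ge 1.$$
Using the Euclidean norm instead changes $L$ by at most a factor $\sqrt d$. The *regret* of a policy $\hat\pi$ is $\sup_{\pi\in\Pi_L}v^\pi-v^{\hat\pi}$.

An *$M$-state controller* starts in a fixed memory state. At step $h$ it maps its state and $x_h$ to an action and a new state, one of $M$ possibilities. The maps may be randomized, may depend on $h$, and need not be Lipschitz. The output of POELA is a one-state controller, even when its eligible sets vary with the step.

A learner receives $L$ and $\varepsilon\le1/2$, draws logged trajectories, and outputs a circuit implementing a controller. It is *$(\varepsilon,M)$-successful* if, on every process, with probability at least $3/4$ its output has at most $M$ states and regret at most $\varepsilon$. It is *efficient* if it runs in time polynomial in $L/\varepsilon$.

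Throughout, $d\ge2$, $H\ge2$, $A$ and $\mu_0$ are constants. The notation $\tilde O$ hides powers of $\log(L/\varepsilon)$.

## 3 Related Work

Optimizing a memoryless policy under partial observability is NP-hard (Littman, 1994), also for stochastic policies (Vlassis et al., 2012). Lusena et al. (2001) prove inapproximability results, and Azizzadenesheli et al. (2016) pose approximate planning in this class as an open problem. These works require the output to lie in the benchmark class. They do not say how much larger the output must be for the problem to become tractable. Golowich et al. (2022) plan with short memory windows, but need an observability assumption.

Enlarging the output class is the idea of improper learning; Christiano (2014) uses it to compete with fixed labelings in two-variable prediction problems. The closest precedent for our lower bound is Pitt and Warmuth (1993), who show that efficiently finding a consistent automaton can require an output superpolynomially larger than the smallest one. We know of no earlier matching bounds on the memory of an efficiently learned policy.

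Recent lower bounds for non-Markov off-policy evaluation (Zhang and Jiang, 2025; Jajoo, 2026) are statistical and concern growth in the horizon. Ours holds at horizon two, with the model known.

Our proofs use several established ideas. The lower bound combines graph products (Berman and Schnitger, 1992) with the rectangle argument of communication complexity (Kushilevitz and Nisan, 1997). It starts from the hardness theorems of Håstad (1999), Zuckerman (2007) and Manurangsi (2017).

The algorithm builds on dyadic decision trees (Scott and Nowak, 2006; Blanchard et al., 2007), where a $(d-1)$-dimensional boundary also governs tree size. McCallum (1996) uses trees over histories as policies. Sharing one resolution budget among several variables comes from sparse grids (Bungartz and Griebel, 2004). Our scores are pessimistic IS estimates; see Gabbianelli et al. (2024) for that approach.

## 4 Memory as a Computational Cost

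Without a time limit, one state is enough. Round each policy in $\Pi_L$ so that it is constant on cubes of side $c\varepsilon/L$ and its probabilities lie on a grid of mesh $c\varepsilon$, for a small constant $c$. The logarithm of the number of rounded policies is polynomial in $L/\varepsilon$. By Hoeffding's inequality, the one with the largest IS estimate has regret at most $\varepsilon$ once $n$ is polynomially large.

Finding that policy is an NP search problem. So if $\mathrm{NP}\subseteq\mathrm{BPP}$, an efficient learner needs only one state, and any lower bound on memory must rest on a complexity assumption. Our hard processes have the following form.

**Example 1.** Let $V$ and $Y$ be sets of size $q$, let $k$ be a positive integer, and put $N=q^k$. Place the tuples in $V^k$ on a grid in $[0,\frac13]^d$ with spacing at least $N^{-1/d}/6$. Place $Y$ on a grid in $[\frac23,1]^d$ with spacing at least $q^{-1/d}/6$.

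The actions are $0$ and $1$, and $\mu$ is uniform. Regardless of the actions, $x_1,\dots,x_{H-1}$ are independent and uniform in $V^k$, and $x_H=y$ is independent and uniform in $Y$. Write $\mathbf v$ for the list of the $k(H-1)$ elements of $V$ shown before the last step. The only reward comes at the end:
$$r=\tfrac12+\tfrac12\,a_1\cdots a_{H-1}\;g(\mathbf v,y,a_H),\qquad g\in[-1,1].$$
Playing $1$ at each of the first $H-1$ steps thus submits $\mathbf v$ to a *test* $g$. If the last step plays $1$ at $y$ with probability $b(y)$, the test pays on average
$$\varphi_{\mathbf v}(b)=\mathbb E_y\big[b(y)g(\mathbf v,y,1)+(1-b(y))g(\mathbf v,y,0)\big].$$

Suppose $V=Y$ is the vertex set of a graph. Let the test pay a small bonus when $b$ equals $1$ on the entries of $\mathbf v$ and $0$ on their non-neighbors, and charge a penalty otherwise. If the graph has a large clique, one rule $b$ serves every list drawn from that clique, so no memory is needed. If all cliques are small, any one rule serves very few lists, and a controller with $M$ states has only $M$ rules. A good controller with few states therefore certifies that a large clique exists.

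This explains (1) informally. Smoothness lets the benchmark submit a list with probability about $(LN^{-1/d})^{H-1}$. Setting this equal to $\varepsilon$ gives $N^{H-1}\approx L^{d(H-1)}\varepsilon^{-d}$ lists. A controller could match the benchmark without finding the clique by submitting an $\varepsilon$ fraction of the lists with certainty, using a separate state for each. That takes $L^{d(H-1)}\varepsilon^{-(d-1)}$ states.

Propensity overfitting plays no part here. After polynomially many trajectories, with high probability both actions have been logged at every context that can occur at each step. All actions are then eligible at every radius.

## 5 Policy Optimization with Half-Refined Trees

The algorithm rests on the fact that a Lipschitz policy rarely needs to inspect a context closely. Let $m$ be the least even integer with $m\ge 2AL$, and put $S=m^d$. The *level-$j$ cells* are the cubes of side $2^{-j}/m$ that partition $[0,1]^d$.

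**Lemma 1.** Every $\pi\in\Pi_L$ can be written as $\pi=\sum_{j\ge0}2^{-j-1}\pi_j$, where each $\pi_j$ is a memoryless policy that is constant on level-$j$ cells.

The weights do not depend on the context. One can therefore execute $\pi$ by refining the current cell until a fair coin says to stop. We replace the coin by a rule that at most half of the cells may be refined, and let the data choose which half.

Fix a budget $J$. A *node* is a sequence $w=(Q_1,a_1,\dots,Q_{h-1},a_{h-1},Q_h)$ of cells and actions. Its *level vector* lists the levels of its cells, and its *cost* is their sum. At a node, a tree does one of two things.

- It *refines*. The successors are the $2^d$ nodes in which $Q_h$ is replaced by one of its subcells at the next level.
- It *acts*, choosing $a_h$. If $h<H$, the successors are the $S$ nodes that append $a_h$ and a level-$0$ cell. If $h=H$, it reaches the *leaf* $(w,a_H)$.

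A *group* is a set of successors created together. The $S$ initial nodes also form a group. A tree is *half-refined* if at most half of each group refines and no node of cost $J$ refines.

Such a tree is a deterministic controller. On seeing $x_h$, it descends through the cells containing $x_h$ until it acts, and it remembers the node where it acted.

For a leaf $\ell=(Q_1,a_1,\dots,Q_H,a_H)$ with level vector $\mathbf j$ and cost $|\mathbf j|\le J$, define
$$\hat u(\ell)=\frac1n\sum_{i=1}^n r^{(i)}\prod_{h=1}^H\frac{\mathbf 1\{x_h^{(i)}\in Q_h,\ a_h^{(i)}=a_h\}}{\mu(a_h^{(i)}\mid x_h^{(i)})}.$$
Its pessimistic score is
$$s(\ell)=\frac{\hat u(\ell)}{1+\eta_\ell}-\frac{\lambda}{\eta_\ell},\qquad \eta_\ell=2^{|\mathbf j|-J},\quad \lambda=S^{-H}2^{-dJ}.$$

**Algorithm 1.** Compute $s(\ell)$ for every leaf of cost at most $J$. Then evaluate the following quantities from the leaves upward.

1. $\mathrm{Act}(w)$ is the maximum over actions of the score of the resulting leaf, or of the value of the resulting group.
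2. $\mathrm{Ref}(w)$ is the value of the group obtained by refining $w$, or $-\infty$ if $w$ has cost $J$.
3. The value of a group $G$ is $\sum_{w\in G}\mathrm{Act}(w)$ plus the $|G|/2$ largest of the numbers $\max\{\mathrm{Ref}(w)-\mathrm{Act}(w),0\}$, $w\in G$.

Return the tree attaining the value of the initial group.

By induction, this tree has the largest total leaf score among all half-refined trees.

## 6 Analysis

Proofs are in Appendix A. We use two gap problems, each with a parameter $\xi>0$.

- *Clique.* Given a graph on $q$ vertices, distinguish a clique of size at least $q^{1-\xi}$ (Yes) from all cliques having size at most $q^\xi$ (No).
- *Biclique.* Given a bipartite graph with $q$ vertices per side, distinguish a biclique with at least $q^{1-\xi}$ vertices on each side (Yes) from no biclique having more than $q^\xi$ vertices on each side (No).

The clique problem is NP-hard for every $\xi>0$ (Håstad, 1999; Zuckerman, 2007).

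**Assumption 2 (Biclique hardness).** For every $\xi>0$, the biclique problem has no randomized polynomial-time algorithm.

This follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ together with the Small Set Expansion Hypothesis of Raghavendra and Steurer (2010), by a theorem of Manurangsi (2017). Appendix A recalls the derivation.

**Theorem 1 (Memory is necessary).** Fix $d,H\ge2$, $\beta\in(0,1)$ and a rational $\kappa\ge0$, and let $L=\lceil\varepsilon^{-\kappa}\rceil$. Suppose that either

1. $\kappa>0$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, or
2. Assumption 2 holds.

Then no efficient learner is $(\varepsilon,M)$-successful for all small $\varepsilon$ with
$$M\le L^{d(H-1)}\varepsilon^{-(d-1)+\beta}.$$
This holds with two actions, uniform logging and independent contexts, even if the learner is given the model.

The case $\kappa=0$ covers every constant $L\ge1$, since $\Pi_1\subseteq\Pi_L$.

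**Corollary 1.** Under Assumption 2, let $L\geq1$ and $c>0$ be constants. No learner that runs in time polynomial in $n$ and outputs $n^{o(1)}$ states has regret $O(n^{-c})$ with probability $3/4$ on every process.

In particular, no polynomial-time implementation of POELA has such a rate, whatever its radius, truncation level, variance penalty or network. The next theorem shows that both exponents in Theorem 1 are the best possible.

**Theorem 2 (That much memory suffices).** Suppose Assumption 1 holds, $d,H\ge2$ and $L\ge1$. Let $J$ be the least positive integer with $5A^H(J+H)^H2^{-J}\le\varepsilon$. Then Algorithm 1 is $(\varepsilon,M)$-successful with
$$M=\tilde O\big(L^{d(H-1)}\varepsilon^{-(d-1)}\big).$$
It uses $n=\tilde O(L^{dH}\varepsilon^{-d})$ trajectories and $\tilde O(n)$ arithmetic operations.

For constant $L$, the regret is $\tilde O(n^{-1/d})$. When $d\ge3$, unlimited time and memory improve this by at most logarithmic factors.

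**Proposition 1.** Let $d\ge3$ and $L=1$. There is a constant $c>0$ such that the following holds for all large $n$. For every learner using $n$ trajectories, there is a process with two actions and uniform logging on which its regret is at least $c\,n^{-1/d}/\log n$ with probability at least $1/2$.

## 7 Discussion & Conclusion

Eligible actions address a statistical weakness of IS-based policy search. Our results identify a separate limit that remains with ample data. Under the stated assumptions, a polynomial rate against Lipschitz memoryless policies requires superpolynomial time or an output with memory, and (1) gives the amount of memory.

These are worst-case results for fixed dimension and horizon. They do not imply that gradient ascent fails on any particular dataset, and the constants in Theorem 2 are exponential in $H$. We have not shown that its sample size is optimal when $L$ grows.

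Two questions remain open. We do not know whether $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone gives Theorem 1 for constant $L$. We also do not know how the required memory decreases as the learner is allowed superpolynomial time.

## References

- K. Azizzadenesheli, A. Lazaric and A. Anandkumar. Open problem: Approximate planning of POMDPs in the class of memoryless policies. COLT, 2016.
- P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 1992.
- G. Blanchard, C. Schäfer, Y. Rozenholc and K.-R. Müller. Optimal dyadic decision trees. *Machine Learning*, 2007.
- H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numerica*, 2004.
- P. Christiano. Online local learning via semidefinite programming. STOC, 2014.
- G. Gabbianelli, G. Neu and M. Papini. Importance-weighted offline learning done right. ALT, 2024.
- N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
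- J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 1999.
- P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
- E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
- M. Littman. Memoryless policies: Theoretical limitations and practical results. SAB, 1994.
- Y. Liu, Y. Flet-Berliac and E. Brunskill. Offline policy optimization with eligible actions. UAI, 2022.
- C. Lusena, J. Goldsmith and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.
- P. Manurangsi. Inapproximability of maximum edge biclique, maximum balanced biclique and minimum $k$-cut from the Small Set Expansion Hypothesis. ICALP, 2017.
- A. McCallum. *Reinforcement Learning with Selective Perception and Hidden State*. PhD thesis, University of Rochester, 1996.
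- L. Pitt and M. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *JACM*, 1993.
- P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. STOC, 2010.
- C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 2006.
- N. Vlassis, M. Littman and D. Barber. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*, 2012.
- Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134, 2025.
- D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.

## Appendix A: Proofs of Sections 5 and 6

### A.1 Two tests

**Lemma 2.** Let $\xi\le1/8$ and let $q$ be large. From an instance of either gap problem one can construct a test $g$, computable in polynomial time, with the following properties.

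- **Yes.** There are $V^*\subseteq V$ with $|V^*|\ge q^{1-\xi}$ and $b^*:Y\to[0,1]$ such that $\varphi_{\mathbf v}(b^*)\ge1/(2q^2)$ whenever all entries of $\mathbf v$ lie in $V^*$. For the biclique problem, $b^*\le q^{-1/d}/6$.
- **No.** For every $b:Y\to\{0,1\}$ there is $T(b)\subseteq V$ with $|T(b)|\le q^\xi$ such that $\varphi_{\mathbf v}(b)\le0$ unless all entries of $\mathbf v$ lie in $T(b)$.

*Proof for clique.* Let $V=Y$ be the vertex set. Call $(y,a)$ a *violation* for $\mathbf v$ in either of two cases:

- $a=0$ and $y$ is an entry of $\mathbf v$;
- $a=1$ and some entry of $\mathbf v$ is distinct from $y$ and not adjacent to it.

Put $g=\frac1{2q}-\mathbf 1\{\text{violation}\}$.

In the Yes case, let $V^*$ be the clique and $b^*$ its indicator. Lists from $V^*$ meet no violation, so $\varphi_{\mathbf v}(b^*)=1/(2q)$.

In the No case, let $T(b)$ consist of the vertices $v$ such that $b(v)=1$ and $b$ vanishes on every non-neighbor of $v$ other than $v$ itself. Any two such vertices are adjacent, so $|T(b)|\le q^\xi$. If an entry of $\mathbf v$ lies outside $T(b)$, then $(y,b(y))$ is a violation for some $y$. Hence $\varphi_{\mathbf v}(b)\le\frac1{2q}-\frac1q<0$.

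*Proof for biclique.* Let $V$ and $Y$ be the two sides, and let $K=\lfloor q^\xi\rfloor$. Call $y$ *bad* for $\mathbf v$ if it is not adjacent to some entry of $\mathbf v$. Put
$$g(\mathbf v,y,a)=a\Big(\frac1{2q}-\mathbf 1\{y\text{ is bad}\}\Big)-\frac K{2q^2},$$
which lies in $[-1,1]$.

In the Yes case, let $(V^*,Y^*)$ be the biclique and $b^*=\frac16q^{-1/d}\mathbf 1_{Y^*}$. For lists from $V^*$,
$$2q^2\varphi_{\mathbf v}(b^*)=\tfrac16q^{-1/d}|Y^*|-K\ge\tfrac16q^{1/2-\xi}-q^\xi\ge1,$$
using $d\ge2$ and that $q$ is large.

In the No case, let $B=b^{-1}(1)$. If $B$ contains a bad element, then $\varphi_{\mathbf v}(b)\le\frac1{2q}-\frac1q<0$. Otherwise $\varphi_{\mathbf v}(b)=(|B|-K)/(2q^2)$. So take $T(b)=\emptyset$ when $|B|\le K$. When $|B|>K$, take $T(b)$ to be the set of common neighbors of $B$, which has size at most $q^\xi$. ∎

### A.2 Proof of Theorem 1

Suppose such a learner exists. We solve the clique problem in case 1 and the biclique problem in case 2.

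**Parameters.** Put
$$D=d+d(H-1)\kappa,\qquad \alpha_0=\frac{H-1}{D}.$$
Then $1/d-\kappa\alpha_0=1/D$, and the learner's output has $M=O(\varepsilon^{-(D-1-\beta)})$ states. Choose a constant integer $k\ge8$ such that, with $\xi=1/k$,
$$(H+2)(D+1)\,\xi<\alpha_0\beta. \tag{2}$$
In case 1, also require $k\kappa\alpha_0\ge1$.

Given an instance with parameter $\xi$ and large $q$, form Example 1 with the test from Lemma 2. Here $N=q^k$, so $q=N^\xi$. Let $\alpha=\alpha_0+(H+2)\xi$, and take $\varepsilon$ to be a power of two in $[N^{-\alpha}/2,N^{-\alpha}]$. Both $1/\varepsilon$ and the size of the model are polynomial in $q$, and $L\ge N^{\kappa\alpha_0}$.

**Yes instances.** Let $\gamma=N^{-1/D}/6$. Define the probability of action $1$ to be $\gamma$ on $(V^*)^k$, zero on the rest of $V^k$, and $b^*$ on $Y$. We check that this function is $L$-Lipschitz on the two grids.

On $V^k$, the product of $L$ and the spacing is at least $N^{\kappa\alpha_0-1/d}/6=\gamma$. In case 1 we have $L\ge q\ge6q^{1/d}$, which allows arbitrary values in $[0,1]$ on $Y$ and arbitrary differences between the grids. In case 2, $b^*$ is at most the spacing of $Y$. Moreover, all values are then at most $1/6$, while the grids are at distance at least $1/3$.

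By McShane's extension theorem and truncation to $[0,1]$, the function extends to a policy $\pi^*\in\Pi_L$. Its actions are independent given the contexts, so
$$v^{\pi^*}-\frac12\ \ge\ \frac12\big(\gamma N^{-\xi}\big)^{H-1}\frac1{2q^2}\ =\ \Omega\big(N^{-\alpha_0-(H+1)\xi}\big)\ =\ \Omega(\varepsilon N^\xi).$$
For large $q$ this is at least $4\varepsilon$. A successful output therefore has value at least $\frac12+3\varepsilon$.

**No instances.** Consider any $M$-state controller. Its value is an average over its internal randomness, so it suffices to bound deterministic controllers. The state $z$ entering the last step is then a function of $\mathbf v$. Each state determines a last-step rule $b_z:Y\to\{0,1\}$. Since $y$ is independent of $\mathbf v$, the value is
$$\tfrac12+\tfrac12\,\mathbb E\big[a_1\cdots a_{H-1}\,\varphi_{\mathbf v}(b_{z(\mathbf v)})\big].$$
The integrand is at most $1$. By Lemma 2, it is positive only if, for some $z$, all $k(H-1)$ entries of $\mathbf v$ lie in $T(b_z)$. By a union bound over states, the value exceeds $\frac12$ by at most
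$$M\,N^{-(1-\xi)(H-1)}=O\big(\varepsilon\,N^{\alpha(D-\beta)-(1-\xi)(H-1)}\big).$$
Since $\alpha_0D=H-1$, the exponent of $N$ on the right equals
$$(H+2)D\xi+(H-1)\xi-\alpha\beta,$$
which is negative by (2). For large $q$, every $M$-state controller therefore has value at most $\frac12+\varepsilon$.

**Deciding the instance.** Run the learner on the simulated process, giving it the model if it asks. Estimate the value of its output from $O(\varepsilon^{-2})$ rollouts, to error less than $\varepsilon$ with probability $0.99$. Answer Yes if the estimate exceeds $\frac12+2\varepsilon$. This takes time polynomial in $q$ and is correct with probability greater than $2/3$, a contradiction. ∎

**Proof of Corollary 1.** Run such a learner with $n=\Theta(\varepsilon^{-1/c})$ chosen to make its regret at most $\varepsilon$. It is efficient and uses $\varepsilon^{-o(1)}$ states. This contradicts Theorem 1 with $\kappa=0$ and $\beta=1/2$. ∎

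### A.3 Proof of Lemma 1

Let $f_j(a\mid x)$ be the infimum of $\pi(a\mid\cdot)$ over the level-$j$ cell containing $x$. Then $f_{j-1}\le f_j\le\pi$, and
$$\sum_a f_j(a\mid x)\ge1-AL\,2^{-j}/m\ge1-2^{-j-1}.$$

Start with $\nu_{-1}=0$. Suppose that $\nu_{j-1}\le f_j$ is constant on level-$j$ cells and has total mass $1-2^{-j}$ at every context. On each level-$j$ cell, choose $\nu_j$ on the segment from $\nu_{j-1}$ to $f_j$ so that its mass is exactly $1-2^{-j-1}$. Then $\nu_{j-1}\le\nu_j\le f_j\le f_{j+1}$, so the induction continues.

Since $\nu_j\le\pi$ and its mass tends to one, $\nu_j\to\pi$. The policies $\pi_j=2^{j+1}(\nu_j-\nu_{j-1})$ have the required properties. ∎

### A.4 Proof of Theorem 2

**Memory.** Consider the nodes of a half-refined tree with a given level vector. They form a union of groups, so at most half of them refine. Raising the last level by one therefore multiplies their number by at most $2^{d-1}$. Passing to the next step multiplies it by at most $S$.

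The tree thus has at most $S^h2^{(d-1)(j_1+\dots+j_h)}$ nodes with level vector $(j_1,\dots,j_h)$. Nothing is stored after step $H$, so
$$M\le (J+1)^{H-1}S^{H-1}2^{(d-1)J}.$$
As $S=O(L^d)$ and $2^J=\tilde O(1/\varepsilon)$, this is the stated bound.

**Scores.** Let $u(\ell)=\mathbb E\,\hat u(\ell)\ge0$. The leaves of a tree partition the trajectories consistent with it. By the IS identity, the value of the tree is the sum of $u(\ell)$ over its leaves.

There are $(AS)^H2^{d|\mathbf j|}$ possible leaves with level vector $\mathbf j$, and
$$\sum_{\ell\text{ with level vector }\mathbf j}u(\ell)\le A^H. \tag{3}$$
Indeed, for a fixed action sequence, the sum over cells is the value of always playing that sequence.

Let $\Lambda=\ln\big(8(J+1)^H(AS)^H2^{dJ}\big)$ and take
$$n=\lceil\mu_0^{-H}\Lambda/\lambda\rceil=\tilde O(L^{dH}\varepsilon^{-d}).$$
Each summand of $\hat u(\ell)$ lies in $[0,\mu_0^{-H}]$ and has variance at most $\mu_0^{-H}u(\ell)$. By Bernstein's inequality and a union bound, with probability at least $3/4$ every leaf of cost at most $J$ satisfies
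$$|\hat u(\ell)-u(\ell)|\le\sqrt{2\lambda u(\ell)}+\lambda\le\eta_\ell u(\ell)+(1+1/\eta_\ell)\lambda.$$
On this event, the definition of $s$ gives
$$u(\ell)-2\eta_\ell u(\ell)-2\lambda/\eta_\ell\ \le\ s(\ell)\ \le\ u(\ell). \tag{4}$$
Fix a dataset for which (4) holds.

**A random comparison tree.** Fix $\pi\in\Pi_L$ and decompose it by Lemma 1. In each group of cost less than $J$, refine a uniformly random half; all groups have even size. At a node that acts with a level-$j$ cell $Q$, draw the action from $\pi_j(\cdot\mid Q)$. Make all these choices independently. The result is always a half-refined tree.

Let $p(\ell)$ be the probability that $\ell$ is one of its leaves. The path to $\ell$ meets each group at most once and makes $|\mathbf j|$ refinements, so $p(\ell)\le2^{-|\mathbf j|}$. If $|\mathbf j|<J$, then exactly
$$p(\ell)=\prod_{h=1}^H2^{-j_h-1}\pi_{j_h}(a_h\mid Q_h).$$

Let $v_{\mathbf j}\in[0,1]$ be the value of using $\pi_{j_h}$ at step $h$. Expanding the product of action probabilities gives $v^\pi=\sum_{\mathbf j}2^{-|\mathbf j|-H}v_{\mathbf j}$. Therefore
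$$\sum_\ell p(\ell)u(\ell)\ \ge\sum_{|\mathbf j|<J}2^{-|\mathbf j|-H}v_{\mathbf j}\ \ge\ v^\pi-(J+H)^H2^{-J}. \tag{5}$$
The last step holds because the omitted weight is the probability of fewer than $H$ heads in $J+H-1$ fair coin flips.

By (3) and (4), the leaves with level vector $\mathbf j$ contribute to $\sum_\ell p(\ell)(u(\ell)-s(\ell))$ at most
$$2^{-|\mathbf j|}\Big(2\cdot2^{|\mathbf j|-J}A^H+2\lambda\,2^{J-|\mathbf j|}(AS)^H2^{d|\mathbf j|}\Big)=2A^H2^{-J}\Big(1+2^{(d-2)(|\mathbf j|-J)}\Big).$$
Since $d\ge2$, this is at most $4A^H2^{-J}$. There are at most $(J+1)^H$ level vectors. Together with (5), this shows that the expected total score of the random tree is at least
$$v^\pi-5A^H(J+H)^H2^{-J}\ge v^\pi-\varepsilon.$$

The tree returned by Algorithm 1 scores at least this much. By (4), its value is at least its score. Since $\pi\in\Pi_L$ was arbitrary, its regret is at most $\varepsilon$.

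**Time.** Each trajectory contributes to one leaf per level vector. There are $\tilde O(S^H2^{dJ})=\tilde O(n)$ possible nodes, and each group needs one sort. ∎

### A.5 Proof of Proposition 1

Take a grid of $N=\lceil n^{1/d}\rceil^d$ points with spacing $\gamma=N^{-1/d}$. Give each point $x$ an independent sign $\sigma_x$, equal to $+1$ with probability $1/4$. Put $k=\lceil\ln n\rceil$ and $\eta=1/(3k)$.

The first context is uniform on the grid and is repeated at later steps. The return is Bernoulli with mean $(1+\eta a_1\sigma_{x_1})/2$. A policy that first plays $1$ at $x$ with probability $p_x$ has value
$$\frac12+\frac{\eta}{2N}\sum_xp_x\sigma_x.$$
The choice $p_x=\gamma\mathbf 1\{\sigma_x=1\}$ extends to a policy in $\Pi_1$. With probability tending to one, its value is at least $\frac12+3\eta\gamma/32$.

Since $n\le N\le2^dn$, the probability that some point starts more than $k$ trajectories is at most $N/k!\to0$. Suppose no point does. Given the data, the signs are independent, and each likelihood ratio in favor of $+1$ is at most
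$$\Big(\frac{1+\eta}{1-\eta}\Big)^k\le e<3.$$
Every sign therefore has nonpositive posterior mean.

By Hoeffding's inequality, the learner's output satisfies $N^{-1}\sum_xp_x\sigma_x\le\gamma/16$, except with probability $\exp(-N\gamma^2/512)$. This tends to zero because $d\ge3$. So the regret is at least $\eta\gamma/16=\Omega(n^{-1/d}/\log n)$ with probability tending to one. Averaging over the signs gives a fixed process with the stated property. ∎

### A.6 The source of Assumption 2

Manurangsi (2017) proves the following under the Small Set Expansion Hypothesis. For every $\eta>0$, it is NP-hard to distinguish bipartite graphs with $t$ vertices per side that contain a biclique with $(\frac12-\eta)t$ vertices per side from those that contain none with $\eta t$ vertices per side. He amplifies this gap by a randomized graph product, which we recall in the form we need.

Given $\xi\in(0,1/2)$, put $\eta=4^{-2/\xi}$, $q=t^{\lceil2/\xi\rceil}$ and $k=\lceil\log_{1/\eta}q\rceil$. Sample $q$ independent uniform $k$-tuples from each side. Join two tuples when all $k^2$ pairs of their entries are adjacent.

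In the Yes case, each tuple lies inside the original biclique with probability at least $4^{-k}\ge q^{-\xi/2}/4$. With high probability, the new graph has a biclique with at least $q^{1-\xi}$ vertices per side.

In the No case, fix a set $T$ of fewer than $\eta t$ vertices on one side. The expected number of sampled tuples in $T^k$ is at most $q\eta^k\le1$. The probability that more than $q^\xi\ge t^2$ of them lie there is thus at most $1/(t^2)!$. By a union bound over the at most $2^{t+1}$ sets $T$, with high probability this happens for none of them. A biclique with more than $q^\xi$ tuples per side would then use at least $\eta t$ original vertices on each side, all pairwise adjacent across the two sides. No such biclique exists. ∎
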